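# THE MODIFIED GAUSS-SEIDEL METHOD FOR POSITIVE DEFINITE SYSTEMS: PARAMETER RANGE AND DIVERGENCE NEAR THE IDENTITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miao and Zheng [Commun. Korean Math. Soc. **28** (2013), 603–613] proved that the modified Gauss-Seidel method with the preconditioner $P_{\max}(\alpha)$ converges for $H$-matrices, for a range of parameters containing $[0,1]$. We study this method for Hermitian positive definite matrices of order $n$ with unit diagonal, for which the unpreconditioned method always converges. The largest parameter range valid for all such matrices with $\rho(I-A)\le\delta<1$ has length of order $1/(\delta+\delta^2\ln n)$. This length is asymptotic to $\pi/(2\sqrt2\,\delta^2\ln n)$ as $\delta\ln n\to\infty$. For a fixed common parameter $\alpha>0$, the infimum of the condition numbers at which the method fails is $1+(1+o(1))\big(\sqrt2\,\pi/(\alpha\ln n)\big)^{1/2}$ as $n\to\infty$. Thus the preconditioner can destroy convergence for matrices arbitrarily close to the identity.

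2020 *Mathematics Subject Classification.* 65F10, 65F08, 15A60.

*Key words and phrases.* Positive definite matrix, preconditioner, modified Gauss-Seidel method, triangular truncation.

## 1. Introduction

We are concerned with the iterative solution of

$$Ax=b, \tag{1.1}$$

where $A=(a_{i,j})=I-L-U$ has order $n\ge2$, and $L$ and $U$ are strictly lower and strictly upper triangular. Given a left preconditioner $P$, write $PA=M_P-N_P$, where $M_P$ is the lower triangular part of $PA$, diagonal included. The modified Gauss-Seidel (MGS) method is

$$x^{(s+1)}=T_Px^{(s)}+M_P^{-1}Pb,\qquad T_P=M_P^{-1}N_P. \tag{1.2}$$

We say that it *converges* if $M_P$ is nonsingular and $\rho(T_P)<1$.

Gunawardena, Jain and Snyder [3] built $P$ from the first superdiagonal of $A$, and Kohno, Kotakemori and Niki [5] added parameters. Kotakemori et al. [6] used instead the largest entry to the right of the diagonal in each row, and Zheng and Miao [13] added a correction of the last row. The version with parameters, due to Miao and Zheng [8], is as follows. For $i<n$, let $k_i$ be the first index $j>i$ that maximizes $|a_{i,j}|$. Let $k_n$ be the first index $j<n$ that maximizes $|a_{n,j}|$. We call $a_{i,k_i}$ the *pivot* of row $i$. For $\alpha_1,\dots,\alpha_n\ge0$, put

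$$P=P_{\max}(\alpha)=I+W,\qquad W=\sum_{i=1}^n w_ie_ie_{k_i}^T,\qquad w_i=-\alpha_ia_{i,k_i}. \tag{1.3}$$

The first $n-1$ rows of $W$ form $S_{\max}(\alpha)$, and the last row forms $R_{\max}(\alpha)$. It is proved in [8] that the MGS method converges for an $H$-matrix when $0\le\alpha_i<\beta_i$, where the bounds $\beta_i>1$ depend on an auxiliary positive vector.

The other classical setting of the Gauss-Seidel method is that of Hermitian positive definite matrices. The experiments of [8] already enter this setting. Their first test matrix is positive definite, but its comparison matrix is singular (see Example 4.1), and convergence is observed for parameters as large as $55$. This suggests a question: *how large may the parameters be for a positive definite matrix, if only its order and its extreme eigenvalues are known?*

Let $\beta_n(\delta)$ be the length of the largest parameter range that is valid for all Hermitian $A$ of order $n$ with unit diagonal and $\rho(I-A)\le\delta<1$. We prove that $\beta_n(\delta)$ has order $1/(\delta+\delta^2\ln n)$, and that

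$$\beta_n(\delta)\sim\frac1\delta\quad(\delta\ln n\to0),\qquad \beta_n(\delta)\sim\frac{\pi}{2\sqrt2\,\delta^2\ln n}\quad(\delta\ln n\to\infty).$$

In particular, the methods of [6] and [13], which have no free parameters, diverge for some real symmetric matrices with $\|I-A\|=O((\ln n)^{-1/2})$. For these matrices even the Jacobi method has a convergence factor tending to zero.

The convergence results in [3, 5, 6, 8, 13] concern $Z$-, $M$- and $H$-matrices, and Zhang et al. [12] treat general $H$-matrices with other preconditioners. For symmetric systems, Cajigas, Arenas and Castillo [2] propose a related preconditioning that preserves symmetry, which gives a different iteration. We know of no earlier positive definite theory for (1.2)–(1.3).

Our logarithm comes from triangular truncation, whose norm grows like $\pi^{-1}\ln n$ [1, 7]. Oswald [9] showed that the same phenomenon affects the worst-case *rate* of SOR; see also [10]. Here it decides whether the iteration converges at all. The main work is to attain the constant with a matrix whose own largest entries are the required pivots, and to obtain a true eigenvalue outside the unit disc.

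Section 2 collects notation and three lemmas. Section 3 proves the convergence and divergence theorems, and Section 4 gives two examples.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. The vector of ones is $\mathbf 1$, and the imaginary unit is $\mathrm i$. The matrix $X^\sharp$ is obtained from $X$ by reversing the signs of the entries above the diagonal. Thus

$$(PA)^\sharp=M_P+N_P,\qquad \|X^\sharp\|\le\|X\|_F.$$

We also put $\gamma_n=1+(1+\ln n)/\pi$.

**Definition 2.1.** For $0<\delta<1$, let $\mathcal A_n(\delta)$ be the set of Hermitian matrices of order $n$ with unit diagonal and $\|I-A\|\le\delta$. Let $\beta_n(\delta)$ be the supremum of all $\beta$ such that the MGS method converges for every $A\in\mathcal A_n(\delta)$ and all $\alpha_1,\dots,\alpha_n\in[0,\beta)$.

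**Definition 2.2.** For $\alpha>0$, let $\kappa_n(\alpha)$ be the infimum of the spectral condition numbers of the Hermitian positive definite matrices of order $n$ with unit diagonal for which the MGS method with $\alpha_1=\dots=\alpha_n=\alpha$ does not converge.

**Lemma 2.1** (Ostrowski–Reich, see [11])**.** *If $A=I-L-U$ is Hermitian positive definite, then $\rho((I-L)^{-1}U)<1$.*

The next lemma uses the well-known square root factorization of the triangular matrix of ones; see [4] for a recent account.

**Lemma 2.2.** *Let $\Delta_1,\dots,\Delta_n$ be intervals in $\{1,\dots,n\}$, possibly empty. Let $\Sigma_{i,j}=1$ for $j\in\Delta_i$, and $\Sigma_{i,j}=0$ otherwise. Then $\|\Sigma\circ X\|\le\sqrt2\,\gamma_n\|X\|$ for every $X$.*

*Proof.* Put $c_s=4^{-s}\binom{2s}{s}$ for $s\ge0$, and $c_s=0$ for $s<0$. Then $\sum c_sz^s=(1-z)^{-1/2}$, and $c_s^2\le1/(\pi s)$ for $s\ge1$. For $0\le r\le n$ and $1\le j\le n$, the vectors

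$$f_r=(c_{r-s})_{s=1}^n,\qquad \psi_j=(c_{s-j})_{s=1}^n$$

are nonnegative and have squared norms at most $\gamma_n$. Moreover, $f_r^T\psi_j$ equals $1$ for $j\le r$ and $0$ otherwise.

Hence $\Sigma_{i,j}=\varphi_i^T\psi_j$, where each $\varphi_i$ is a difference of two vectors $f_r$. Nonnegativity gives $\|\varphi_i\|^2\le2\gamma_n$. For vectors $y$ and $z$, put $y^{(s)}=(y_i\varphi_i(s))_i$ and $z^{(s)}=(z_j\psi_j(s))_j$. By the Cauchy–Schwarz inequality,

$$|y^*(\Sigma\circ X)z|=\Big|\sum_s (y^{(s)})^*Xz^{(s)}\Big|\le\sqrt2\,\gamma_n\|X\|\,\|y\|\,\|z\|.\qquad\square$$

The matrix in the next lemma is a smoothed discrete Hilbert transform, the usual extremal example for triangular truncation.

**Lemma 2.3.** *Let $4\le2m\le p$. Let $H$ be the circulant matrix of order $p$ with*

$$H_{j,j'}=\frac{\mathrm i}{\pi s}\Big(1-\frac{|s|}{m}\Big)\quad\text{if } j'-j\equiv s \pmod p,\quad 0<|s|<m,$$

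*and all other entries zero. Put $\sigma=\frac2\pi\sum_{s=1}^{m-1}\big(\frac1s-\frac1m\big)=\frac2\pi\ln m+O(1)$. Then $H$ is Hermitian with zero diagonal, $H\mathbf 1=0$, $\|H\|\le1$, and*

$$\|H^\sharp\mathbf 1+\mathrm i\sigma\mathbf 1\|\le2\sigma\sqrt{2m}.$$

*Proof.* The assertions before the norm bounds are immediate. The eigenvalues of $H$ are values of

$$-\frac2\pi\sum_{s=1}^{m-1}\Big(1-\frac sm\Big)\frac{\sin s\phi}{s}.$$

This is a Fejér mean of the function $(\phi-\pi)/\pi$ on $(0,2\pi)$, so its modulus is at most $1$. The $j$th entry of $H^\sharp\mathbf 1$ equals $-\mathrm i\sigma$ for $m\le j\le p-m+1$. The remaining entries, fewer than $2m$ in number, have modulus at most $\sigma$. $\square$

## 3. Convergence analysis

Define the intervals

$$\Delta_i=\{j: i<j<k_i\}\quad(i<n),\qquad \Delta_n=\{j:1\le j<k_n\}.$$

Thus $\Delta_i$ consists of the unknowns updated after $x_i$ and before the next update of $x_{k_i}$. Let $F$ be the matrix with $F_{i,j}=w_ia_{k_i,j}$ for $j\in\Delta_i$, and $F_{i,j}=0$ otherwise. We begin with a criterion for an individual matrix. Its proof adapts the classical energy argument behind Lemma 2.1.

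**Theorem 3.1.** *Let $A$ be Hermitian positive definite with unit diagonal. If $\|W\|+2\|F\|<1$, then the MGS method converges.*

*Proof.* The diagonal entries of $M_P$ are $1+w_ia_{k_i,i}$. They are nonzero because $|w_i|\le\|W\|<1$ and $|a_{k_i,i}|<1$. The matrix $M_P-N_P=PA$ is also nonsingular, so $1$ is not an eigenvalue of $T_P$.

Let $|\lambda|=1$ and $\lambda\ne1$. Put $C=\lambda(I-L)-U$ and $\Lambda=\operatorname{diag}(1,\dots,1,\lambda)$. We claim that

$$\lambda M_P-N_P=(I+\Lambda W)C-(\lambda-1)\Lambda(W+F). \tag{3.1}$$

For $i<n$, the $(i,j)$ entry of $\lambda M_P-N_P-(I+\Lambda W)C$ is $(1-\lambda)w_ia_{k_i,j}$ if $i<j\le k_i$, and zero otherwise. For $i=n$, it is $\lambda(1-\lambda)w_na_{k_n,j}$ if $j\le k_n$, and zero otherwise. Since $a_{k_i,k_i}=1$, this proves (3.1).

As $\operatorname{Re}(\lambda-1)^{-1}=-\frac12$, the matrix $Z=C/(\lambda-1)=I-L+A/(\lambda-1)$ satisfies

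$$Z+Z^*=(I+A)-A=I.$$

Suppose that $y^*(\lambda M_P-N_P)=0$ with $\|y\|=1$. Put $u=(\Lambda W)^*y$ and $z=y+u$. By (3.1), $z^*Z-u^*=y^*\Lambda F$. Multiplying by $z$ and taking twice the real part gives

$$1-\|u\|^2=\|z\|^2-2\operatorname{Re}u^*z=2\operatorname{Re}y^*\Lambda Fz\le2\|F\|(1+\|u\|).$$

Hence $1\le\|u\|+2\|F\|\le\|W\|+2\|F\|$, a contradiction. So $T_P$ has no eigenvalue on the unit circle.

The same argument applies to the parameters $t\alpha_i$ for each $t\in[0,1]$. The iteration matrix is continuous in $t$, and Lemma 2.1 applies at $t=0$. Therefore $\rho(T_P)<1$. $\square$

*Remark 3.1.* The proof allows any choice of $k_i>i$ for $i<n$, and of $k_n<n$. If $k_i=i+1$ for $i<n$, and either $k_n=1$ or $\alpha_n=0$, then $F=0$ and $\|W\|=\max|w_i|$. In that case the method converges for every Hermitian positive definite $A$ with unit diagonal, provided that all $\alpha_i|a_{i,k_i}|<1$. In particular, the method of [3] converges for all such matrices.

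**Theorem 3.2.** *Let $A$ be Hermitian positive definite with unit diagonal, and let $\delta>0$ satisfy $\|A-cI\|\le\delta$ for some real $c$. Then the MGS method converges whenever*

$$0\le\alpha_i<\frac{1}{\delta\,(1+2\sqrt2\,\gamma_n\delta)},\qquad i=1,\dots,n.$$

*Proof.* Let $\alpha=\max\alpha_i$. Each row of $W$ has at most one nonzero entry, so $W^*W$ is diagonal. Its $k$th diagonal entry is

$$\sum_{i:\,k_i=k}|w_i|^2\le\alpha^2\sum_{i\ne k}|a_{i,k}|^2\le\alpha^2\delta^2.$$

Thus $\|W\|\le\alpha\delta$. Since $k_i\notin\Delta_i$, we have $F=\Sigma\circ(W(A-cI))$, with $\Sigma$ as in Lemma 2.2. Hence $\|F\|\le\sqrt2\,\gamma_n\alpha\delta^2$, and Theorem 3.1 applies. $\square$

We now show that this bound is asymptotically attained when $\delta\ln n$ is large.

**Theorem 3.3.** *For each $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Let $0<\delta<1$ and $\delta\ln n\ge C_\varepsilon$, and put*

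$$\alpha=\frac{(1+\varepsilon)\pi}{2\sqrt2\,\delta^2\ln n}.$$

*Then there is a real $A\in\mathcal A_n(\delta)$, with all pivots nonzero, such that $M_P$ is nonsingular and $\rho(T_P)>1$ whenever $\alpha_1=\dots=\alpha_{n-1}=\alpha$ and $0\le\alpha_n\le\alpha$.*

*Proof.* Fix $\theta\in(0,1)$ and an integer $q\ge4$ such that

$$\chi:=\tfrac12(1+\varepsilon)(1+\theta)\,\theta^2(1-1/q)^2>1.$$

All limits below are taken as $\delta\ln n\to\infty$, with $\varepsilon,\theta,q$ fixed. In particular, $n\to\infty$, and we may assume that $\delta\ge1/\ln n$. Put

$$\ell=\lfloor\sqrt{\ln n}\rfloor,\qquad p=\lfloor nq^{-\ell-5}\rfloor,\qquad m=\lfloor pq^{-\ell}\rfloor.$$

Take $H$ and $\sigma$ from Lemma 2.3. Since $\ln m\sim\ln n$, we have $\sigma\sim\frac2\pi\ln n$. Set

$$d=\theta\delta,\qquad w=(1-1/q)\,\alpha d,\qquad \tau=(1-1/q)\,d\sigma/\sqrt2.$$

Then

$$w\to0,\qquad \tau\to\infty,\qquad (1+\theta)w\tau\to\chi,\qquad \theta^\ell=o(\delta),\qquad \sigma\sqrt{m/p}\to0. \tag{3.2}$$

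Steps 1–4 construct a complex Hermitian example of order $n_0<n/2$ for the preconditioner without the last row correction. Step 5 makes it real and restores the last row.

**Step 1. A model matrix.** The indices are the tuples $(t,j,\xi,\eta,\mathbf c)$, where

$$1\le t\le\ell,\qquad 1\le j\le p,\qquad 1\le\xi,\eta\le q,$$

and $\mathbf c$ is a word of length $\ell-t+2$ in the letters $1,\dots,q$. We call $t$ the *level*. The number of indices is $n_0<pq^{\ell+4}\le n/4$.

Order the levels increasingly. Order an odd level lexicographically by $(\xi,j,\eta,\mathbf c)$, and an even level by $(\eta,j,\xi,\mathbf c)$. The first of the labels $\xi,\eta$ in this order is called *leading*, and the other *trailing*. Tensor products below refer to the labels, irrespective of this order.

For $t<\ell$, the *parent* of an index is obtained by raising $t$ by one and deleting the last letter of $\mathbf c$. Let $V$ have the entry $q^{-1/2}$ in each position (index, parent), and zeros elsewhere. It is strictly upper triangular. Its block $V_t$ in position $(t,t+1)$ is an isometry, so $\|V\|=1$.

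Let $J=q^{-1}\mathbf 1\mathbf 1^T$, of order $q$. Let $Q$ be the orthogonal projection that averages over the last letter of $\mathbf c$, and put

$$Y=V(I-Q),\qquad B_0=Y+Y^*.$$

Since $QV=V$, we have $Y^2=0$. So the ranges of $Y$ and $Y^*$ are orthogonal, and $\|B_0\|\le1$.

Let $\mathcal X$ be the space of vectors that do not depend on $\mathbf c$. Both $Y$ and $Y^*$ vanish on $\mathcal X$. Identify $\mathcal X$ isometrically with $\mathbb C^\ell\otimes\mathbb C^p\otimes(\mathbb C^q\otimes\mathbb C^q)$, using normalized constant vectors in the variable $\mathbf c$. On the labels $(\xi,\eta)$, define

$$\Pi_t=(I-J)\otimes J\quad(t\text{ odd}),\qquad \Pi_t=J\otimes(I-J)\quad(t\text{ even}).$$

Let $\Gamma_t$ be the matrix of order $\ell$ whose only nonzero entries form the Hermitian unitary block

$$\frac1{\sqrt2}\begin{pmatrix}1&-\mathrm i\\ \mathrm i&-1\end{pmatrix}$$

in rows and columns $t,t+1$. Define

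$$B_1=\sum_{t=1}^{\ell-2}\Gamma_t\otimes H\otimes\Pi_t\ \text{ on }\mathcal X,\qquad B_1=0\ \text{ on }\mathcal X^\perp.$$

The summands are Hermitian contractions. Their ranges are mutually orthogonal, because $\Pi_t\Pi_{t+1}=0$ and $\Gamma_t\Gamma_{t'}=0$ for $|t-t'|\ge2$. Hence $\|B_1\|\le1$. As $B_0$ acts only on $\mathcal X^\perp$, the Hermitian matrix

$$B=d(B_0+B_1)$$

satisfies $\|B\|\le d$. Its diagonal is zero. Put $A_0=I-B$.

**Step 2. The pivots.** Consider a row of level $t<\ell$. To the right of the diagonal, $B_0$ has the entry $(1-1/q)q^{-1/2}$ at the parent, and its other entries are $0$ or $-q^{-3/2}$.

The entries of $B_1$ have modulus at most $q^{-2}$, since all words have length at least two. They vanish when the two $j$ labels coincide, and in particular at the parent. As $q\ge4$, the parent entry of $B$ is at least $\frac34dq^{-1/2}$. Every other entry to the right of the diagonal has modulus at most $\frac38dq^{-1/2}$.

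The rows of level $\ell$ are zero to the right of the diagonal. Therefore the matrix $S_{\max}(\alpha)$ of $A_0$ is $W=wV$, and in Steps 3 and 4 we have $P=I+wV$.

**Step 3. An approximate eigenvector.** Let $g_t$ be the positive unit vector that is constant on level $t$ and zero elsewhere, and put $g_0=0$. Then $Vg_t=g_{t-1}$. Also $Bg_t=0$, since $B_0$ vanishes on $\mathcal X$ and $H\mathbf 1=0$.

Partition all matrices by levels. Since $Bg_t=WBg_t=0$, every block in block column $t$ of $B$ or $WB$ annihilates the constant vector. The operation $\sharp$ acts on an off-diagonal block by a single sign. So only the diagonal blocks contribute to $B^\sharp g_t$ and $(WB)^\sharp g_t$.

Let $t\le\ell-2$. On level $t$, put

$$X_t=H\otimes\Pi_t\otimes J^{\otimes(\ell-t+2)},\qquad X_t'=H\otimes\Pi_{t-1}\otimes J^{\otimes(\ell-t+2)},$$

except that $X_1'=0$. The diagonal blocks in question are

$$B_{t,t}=\frac d{\sqrt2}(X_t-X_t'),\qquad (WB)_{t,t}=wV_tB_{t+1,t}=wd\Big(D_t+\frac{\mathrm i}{\sqrt2}X_t\Big). \tag{3.3}$$

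Here $D_t$, the $t$th diagonal block of $V(I-Q)V^*$, acts as $(I-J)\otimes J$ on the last two letters of $\mathbf c$ and as the identity on everything else. It is a direct sum of blocks of Frobenius norm $\sqrt{q-1}$, so $\|D_t^\sharp\|\le\sqrt q$.

Nonzero entries of $X_t$ and $X_t'$ join indices with different $j$ labels. The order of two such indices depends only on their leading labels and their $j$ labels. In applying $X_t^\sharp$ or $(X_t')^\sharp$ to $g_t$, we may therefore sum first over the trailing label and the word.

The matrix $X_t'$ has the factor $I-J$ in the trailing label, so $(X_t')^\sharp g_t=0$.

The matrix $X_t$ has the factor $J$ in the trailing label and $I-J$ in the leading label. A pair of distinct leading labels contributes a multiple of $H\mathbf 1=0$, and equal leading labels contribute $(1-1/q)H^\sharp\mathbf 1$. Lemma 2.3 now gives

$$\|X_t^\sharp g_t+\mathrm i(1-1/q)\sigma g_t\|\le2\sigma\sqrt{2m/p}. \tag{3.4}$$

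We have $(PA_0)^\sharp=I-W-B^\sharp-(WB)^\sharp$. By (3.2)–(3.4),

$$(PA_0)^\sharp g_t=(1-w\tau+\mathrm i\tau)g_t-wg_{t-1}+o(\delta), \tag{3.5}$$

uniformly for $t\le\ell-2$. The error term is supported on level $t$.

Let $\Omega$ be the union of the levels $1,\dots,\ell-2$, and let $x$ be the unit vector proportional to $\sum_{t=1}^{\ell-2}(-\mathrm i\theta)^tg_t$. Then

$$A_0x=x,\qquad Vx=-\mathrm i\theta x+O(\theta^\ell).$$

The coefficients of $x$ decay geometrically, so summing (3.5) gives

$$(PA_0)^\sharp x=\big(1-w\tau+\mathrm i(\tau+w\theta)\big)x+o(\delta),\qquad Px=(1-\mathrm iw\theta)x+O(w\theta^\ell).$$

Define

$$\nu_0=\frac{1-w\tau+\mathrm i(\tau+w\theta)}{1-\mathrm iw\theta}.$$

By (3.2), $|\nu_0|\sim\tau\to\infty$ and

$$\operatorname{Re}\nu_0=\frac{1-(1+\theta)w\tau-w^2\theta^2}{1+w^2\theta^2}\longrightarrow1-\chi<0. \tag{3.6}$$

Since $|\nu_0|w\theta^\ell=o(\delta)$ and $\|P^{-1}\|\to1$, we obtain

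$$P^{-1}(PA_0)^\sharp x=\nu_0x+h,\qquad \|h\|=o(\delta). \tag{3.7}$$

The set $\Omega$ is an initial segment of the indices, so the upper triangular matrices $P$ and $P^{-1}$ preserve support in $\Omega$. Hence $h$ is supported in $\Omega$.

**Step 4. An exact eigenvector.** For a nonnormal matrix, a small residual need not indicate a nearby eigenvalue. We therefore remove $h$ by a Hermitian perturbation that leaves the pivots unchanged.

Write any vector $v$ supported in $\Omega$ uniquely as

$$v=\mu x-\nu_0r,\qquad \mu\in\mathbb C,\quad x^*r=0.$$

Then $|\mu|\le\|v\|$ and $\|r\|\le\|v\|/|\nu_0|$. Split $rx^*+xr^*=E+E'$, where $E'$ contains exactly the entries whose two $j$ labels coincide. Both $E$ and $E'$ are Hermitian and supported in $\Omega\times\Omega$. The restriction of $x$ to each value of $j$ has norm $p^{-1/2}$. Consequently

$$\|E\|_F\le\frac{2\|v\|}{|\nu_0|},\qquad \|E'\|_F\le\frac{2\|v\|}{|\nu_0|\sqrt p},\qquad Ex=r-E'x.$$

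By (3.7), the equation

$$(P(A_0-E))^\sharp x=(\nu_0+\mu)\,P(A_0-E)x \tag{3.8}$$

is equivalent to $v=\Phi(v)$, where

$$\Phi(v)=h-P^{-1}(PE)^\sharp x-\nu_0E'x+\mu Ex.$$

The map $\Phi$ is continuous, and its values are supported in $\Omega$. For $\|v\|\le1$ and $\delta\ln n$ large,

$$\|\Phi(v)-h\|\le\Big(\frac{2\|P^{-1}\|\,\|P\|+2}{|\nu_0|}+\frac2{\sqrt p}\Big)\|v\|\le\frac{\|v\|}2.$$

So $\Phi$ maps the ball $\|v\|\le2\|h\|$ into itself. Brouwer's theorem gives a fixed point, for which $\mu=o(1)$ and $\|E\|_F=o(\delta)$.

Put $A_1=A_0-E$. Since $E$ vanishes when the $j$ labels coincide, $A_1$ has unit diagonal and the same parent entries as $A_0$. The rows of level $\ell$ are unchanged. By the gap found in Step 2, the matrix $S_{\max}(\alpha)$ of $A_1$ is still $wV$. Moreover, $\|I-A_1\|\le\theta\delta+o(\delta)<\delta$.

Write $PA_1=M_P-N_P$. The diagonal entries of $M_P$ are real and at least $1-\alpha\delta^2>0$. With $\nu=\nu_0+\mu$, equation (3.8) reads

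$$(M_P+N_P)x=\nu(M_P-N_P)x.$$

Since $|\nu|\to\infty$, we have $\nu\ne-1$, and therefore

$$T_Px=\frac{\nu-1}{\nu+1}\,x.$$

By (3.6), $\operatorname{Re}\nu<0$, so this eigenvalue has modulus greater than one.

**Step 5. A real matrix of order $n$.** Replace each entry $z$ of $A_1$ by the block

$$\begin{pmatrix}\operatorname{Re}z&-\operatorname{Im}z\\ \operatorname{Im}z&\operatorname{Re}z\end{pmatrix}.$$

This gives a real symmetric matrix of order $2n_0$ with unit diagonal, at the same distance from the identity. The nonzero pivots of $A_1$ are real and strictly largest, so $P$ is replaced by its real form. The diagonal of $PA_1$ is real, so the same holds for $M_P$, $N_P$ and $T_P$. The spectral radius is unchanged.

Append an identity block of order $n-2n_0\ge1$. The last row now has no nonzero off-diagonal entry, so $R_{\max}(\alpha)=0$ for every $\alpha_n$. The iteration matrix acquires only zero eigenvalues.

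Finally, add a sufficiently small positive number to all off-diagonal entries. The nonzero pivots keep their positions, and the zero pivots become small nonzero numbers. Thus $W$, $M_P$ and $N_P$ change by arbitrarily little, uniformly for $0\le\alpha_n\le\alpha$. The nonsingularity of $M_P$ and the inequalities $\|I-A\|<\delta$ and $\rho(T_P)>1$ persist. $\square$

The two preceding theorems yield the main result.

**Theorem 3.4.** (i) *There are absolute constants $c_1,c_2>0$ such that, for all $n\ge2$ and $0<\delta<1$,*

$$\frac{c_1}{\delta+\delta^2\ln n}\le\beta_n(\delta)\le\frac{c_2}{\delta+\delta^2\ln n}.$$

(ii) *We have*

$$\beta_n(\delta)\sim\frac1\delta\quad\text{as }\delta\ln n\to0,\qquad \beta_n(\delta)\sim\frac{\pi}{2\sqrt2\,\delta^2\ln n}\quad\text{as }\delta\ln n\to\infty.$$

(iii) *For each fixed $\alpha>0$,*

$$\kappa_n(\alpha)=1+(1+o(1))\Big(\frac{\sqrt2\,\pi}{\alpha\ln n}\Big)^{1/2}\qquad\text{as }n\to\infty.$$

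*All these statements remain true if only real symmetric matrices are admitted. Statement* (iii) *also remains true if the last row correction is omitted.*

*Proof.* Take

$$A=I_{n-2}\oplus\begin{pmatrix}1&-\delta\\-\delta&1\end{pmatrix},\qquad \alpha_1=\dots=\alpha_n=1/\delta.$$

Then $M_P$ is nonsingular and $P$ is singular, so $1$ is an eigenvalue of $T_P$. Together with Theorem 3.2, this gives

$$\frac1{\delta(1+2\sqrt2\,\gamma_n\delta)}\le\beta_n(\delta)\le\frac1\delta. \tag{3.9}$$

The first assertion of (ii) follows. The second follows from the lower bound in (3.9) and Theorem 3.3, since $\gamma_n\sim\pi^{-1}\ln n$.

The lower bound in (i) follows from (3.9). For the upper bound, use (3.9) when $\delta\ln n\le\max(1,C_1)$, and Theorem 3.3 with $\varepsilon=1$ otherwise.

For (iii), fix $0<\varepsilon<1$ and put

$$\delta_\pm=\Big(\frac{(1\pm\varepsilon)\pi}{2\sqrt2\,\alpha\ln n}\Big)^{1/2}.$$

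Let $A$ be Hermitian positive definite with unit diagonal and condition number $\kappa\le1+2\delta_-$. Since $\lambda_{\min}(A)\le1$, the midpoint $c$ of its spectrum satisfies

$$\|A-cI\|=\tfrac12\lambda_{\min}(A)(\kappa-1)\le\delta_-.$$

Also $\alpha\delta_-(1+2\sqrt2\,\gamma_n\delta_-)\to1-\varepsilon$. So Theorem 3.2 gives $\kappa_n(\alpha)\ge1+2\delta_-$ for large $n$.

On the other hand, $\delta_+\to0$ and $\delta_+\ln n\to\infty$. Theorem 3.3 therefore gives $\kappa_n(\alpha)\le(1+\delta_+)/(1-\delta_+)$ for large $n$. Letting $\varepsilon\to0$ proves (iii).

All the counterexamples used are real, and Theorems 3.2 and 3.3 both allow $\alpha_n=0$. This proves the last two assertions. $\square$

*Remark 3.2.* The range of the $\alpha_i$ is compared favourably with that of the SOR parameter in [8, Remark 3.3]. On $\mathcal A_n(\delta)$ with $\delta$ fixed, the comparison is reversed for large $n$. SOR converges for all $0<\omega<2$, whereas $\beta_n(\delta)\to0$.

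*Remark 3.3.* When $\delta\ln n$ stays between two positive constants, Theorem 3.4 determines $\beta_n(\delta)$ only up to a constant factor. Also, the matrices in Theorem 3.3 are very large, and the eigenvalue found there exceeds one in modulus only by an amount of order $(\delta\ln n)^{-2}$. Example 4.2 shows that, away from the identity, divergence can be fast already for $n=4$.

## 4. Examples

**Example 4.1.** Consider the Toeplitz matrix of [8, Example 4.1], whose off-diagonals alternate between two values. For even $n\ge4$, it has unit diagonal and

$$a_{i,j}=\frac1n\quad(i-j\text{ odd}),\qquad a_{i,j}=\frac1{n-2}\quad(i-j\text{ even},\ i\ne j).$$

The off-diagonal entries in each row sum to $1$. So the comparison matrix is singular, and the convergence theorem of [8] does not apply. However, with $s=((-1)^i)_{i=1}^n$,

$$A=\frac{n-3}{n-2}\,I+\frac{n-1}{n(n-2)}\,\mathbf 1\mathbf 1^T+\frac1{n(n-2)}\,ss^T,$$

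so $A$ is positive definite.

Here $k_i=i+2$ for $i\le n-2$, while $k_{n-1}=n$ and $k_n=2$. Each column of $W$ has at most two nonzero entries, and each row and column of $F$ has at most one. With $\alpha=\max\alpha_i$,

$$\|W\|\le\frac{\sqrt2\,\alpha}{n-2},\qquad \|F\|\le\frac{\alpha}{n(n-2)}.$$

Theorem 3.1 gives convergence for

$$\alpha<\frac{n-2}{\sqrt2+2/n}.$$

This bound exceeds $61$ for $n\ge90$. It therefore proves convergence in every case of [8, Table 1], where $n\in\{90,180,200,300\}$ and $\alpha\le55$.

**Example 4.2.** Let $1/\sqrt5<c<1$ and $s=\frac12\sqrt{1-c^2}$, so that $0<s<c$. Consider

$$A=\begin{pmatrix}1&0&c&s\\0&1&-s&c\\c&-s&1&0\\s&c&0&1\end{pmatrix}.$$

Since $(A-I)^2=(c^2+s^2)I$ and $c^2+s^2<1$, the matrix is positive definite. The Gauss-Seidel method has spectral radius $c^2+s^2$.

The pivot columns are $3,4,4,2$. Take all $\alpha_i=1$, and put $d=1-c^2$. Then

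$$PA=\begin{pmatrix}d&cs&0&s\\-cs&d&-s&0\\c&-s&1&0\\s&0&cs&d\end{pmatrix}.$$

The result of a sweep with $b=0$ depends only on the pair $\big(-s(cx_2+x_4)/d,\ x_3\big)$. The sweep acts on this pair by the matrix

$$\begin{pmatrix}\frac14-g&-g/c\\-\frac34c&\frac14\end{pmatrix},\qquad g=\frac{3c^2}{16d}.$$

Hence the nonzero eigenvalues of $T_P$ are the nonzero roots of

$$(\lambda-\tfrac14)^2+g(\lambda-1)=0.$$

With $\alpha_4=0$, the same calculation gives the same matrix with $g$ replaced by $0$. The resulting spectral radii are listed in Table 1.

Table 1. Spectral radii for Example 4.2

| | Gauss-Seidel | $I+S_{\max}$ | $P_{\max}$ |
|---|---|---|---|
| $c=0.96$ | $0.9412$ | $0.25$ | $2.545\ldots$ |
| $c\to1$ | $\to1$ | $0.25$ | $\to\infty$ |

The last row correction improves the method for $M$-matrices [13]. For positive definite matrices, it can turn a rapidly convergent iteration into one that diverges arbitrarily fast. By continuity, this persists if the zero pivot $a_{3,4}=a_{4,3}$ is replaced by a sufficiently small nonzero number.
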